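# Limits on Transferring Robustness Guarantees for Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for Gaussian process classification (GPC) are computed for a Gaussian approximation of the posterior, usually the Laplace approximation or Expectation Propagation (EP). We ask what they imply for the exact posterior, or for the other approximation. For the probit likelihood and any fixed squared-exponential kernel in dimension $d\ge2$, we show that they imply nothing if the dataset is unrestricted. Given any three continuous functions on a box, there is one dataset on which exact inference, EP and Laplace reproduce these three functions, with arbitrarily small error and variance. We then determine how the failure depends on the number $n$ of training points. For inputs in a fixed box, the largest possible difference between the EP and exact latent means is $\Theta((\log\log n/\log\log\log n)^{d/2})$, for every $d\ge1$. Finally, both hypotheses of the construction are necessary. All differences are bounded independently of $n$ for the logistic likelihood, and so is the error of the Laplace mean when $d=1$.

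## 1 INTRODUCTION

A robustness guarantee states that a classifier keeps its decision throughout a set $T$ of inputs. Blaas et al. (2020) obtain such guarantees for GPC by computing the range of the class probability over $T$ to any prescribed tolerance. As they point out, the probability in question is that of a Gaussian approximation to the posterior. Their binary experiments use the probit likelihood and the squared-exponential kernel. In them EP is more robust than Laplace, which leads the authors to suggest that better posterior approximations give more robust classifiers.

It is natural to try to strengthen both conclusions. One would like a sufficiently confident guarantee to hold for the Bayesian model itself, whichever approximation was used to compute it. One would also like to turn the observed ordering of the methods into a theorem. In this work we determine how far this is possible. Our contributions are as follows.

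- We show that, for one fixed probit model in dimension $d\ge2$, the exact, EP and Laplace classifiers can be prescribed independently on $T$ (Theorem 1). Hence no fixed confidence level makes a guarantee transfer, and there is no general ordering by robustness.
- We find the confidence needed to transfer an EP guarantee on datasets of size $n$. It is $1-\exp(-\Theta((\log\log n/\log\log\log n)^d))$, with matching upper and lower bounds (Theorem 2).
- We show that a fixed confidence level does suffice for the logistic likelihood, and for Laplace guarantees when $d=1$ (Theorem 3). For probit classification on an interval, Laplace is therefore more reliable than EP in the worst case.

**Related Work.** Patanè et al. (2022) extend the method of Blaas et al. to further kernels and report the same empirical ordering. Smith et al. (2019) give guarantees based on the latent mean. These works do not bound the effect of approximate inference.

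EP is very accurate on GPC benchmarks (Kuss and Rasmussen, 2005). Dehaene and Barthelmé (2015) prove that its mean is asymptotically more accurate than Laplace's for one parameter and smooth, strongly log-concave factors. We borrow their use of integration by parts under the tilted distributions. Spokoiny (2022) bounds the error of the Laplace approximation when an effective dimension is small relative to the sample size. Our upper bounds assume only that the inputs lie in a box, and they cover posteriors that are far from Gaussian. They use the self-concordance condition of Bach (2010).

The closest negative results are due to Cunningham et al. (2011) and Opper et al. (2013). The former show that EP estimates of Gaussian probabilities can be almost arbitrarily wrong, and the idea of misleading EP with repeated factors comes from their work. The latter give a Gaussian process example with box constraints in which the EP estimate deteriorates as data are added. Our examples concern the predictions of a standard classifier with fixed kernel and input dimension. They control three methods simultaneously, and for EP they attain the optimal rate.

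## 2 EXACT AND APPROXIMATE INFERENCE

A dataset is a finite list of pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed. The likelihood is $\sigma(y_if(x_i))$, where $\sigma$ is the normal distribution function $\Phi$ (probit) or the logistic function. We write $V_i(t)=-\log\sigma(y_it)$. The prior on $f$ is centred, with a squared-exponential kernel whose hyper-parameters are arbitrary but fixed. After rescaling the coordinates,
$$k(x,x')=\kappa^2e^{-|x-x'|^2/2}.$$

Let $H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$, and let $k_x=k(x,\cdot)$. The functions $\kappa e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$ (Steinwart et al., 2006). Let $Z$ be the set of distinct training inputs, and let $P_Z$ be the orthogonal projection onto $H_Z=\operatorname{span}\{k_z:z\in Z\}$.

The prior is the sum of a standard Gaussian vector in $H_Z$ and an independent centred process of variance $\|(I-P_Z)k_x\|^2$. Inference affects only the first summand. By a *potential* we mean a negative log-density, up to an additive constant. We compare three methods.

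- **Exact inference (Ex)** uses the potential $\Psi(f)=\frac12\|f\|^2+\sum_iV_i(f(x_i))$ on $H_Z$.
- **Laplace (LA)** uses the second-order expansion of $\Psi$ at its minimiser.
- **EP** (Minka, 2001) replaces each $V_i(t)$ by a quadratic $\tau_it^2/2-\nu_it$. Deleting the $i$-th quadratic gives the $i$-th *cavity* distribution, which must be proper. Replacing it by $V_i$ gives the $i$-th *tilted* distribution. At a fixed point, each such replacement leaves the mean and variance of $f(x_i)$ unchanged.

Every statement about EP below holds for all fixed points. For the probit likelihood, Lemma 2 confirms that one exists.

For a method $\mathsf A$, let $\mu^{\mathsf A}(x)$ and $\Sigma^{\mathsf A}(x)$ be the mean and variance of $f(x)$, and let $\pi^{\mathsf A}(x)=\mathbb E\,\sigma(f(x))$.

## 3 TRANSFER OF GUARANTEES

The algorithm of Blaas et al. computes $\pi^{\mathsf A}_{\min}(T)=\min_T\pi^{\mathsf A}$ and $\pi^{\mathsf A}_{\max}(T)=\max_T\pi^{\mathsf A}$ for a Gaussian approximation $\mathsf A$. A positive decision is safe in $T$ if $\pi^{\mathsf A}_{\min}(T)>1/2$, and the width of the range measures robustness.

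Fix a compact box $X\subset\mathbb R^d$. All boxes are axis-parallel and have non-empty interior. The letters $c,C$ denote positive constants that depend only on $d$, $X$ and the kernel, and may change from line to line.

**Definition 1 (Transfer Gap).** $\Delta_n(\mathsf A,\mathsf B)$ is the supremum of $|\mu^{\mathsf A}(x)-\mu^{\mathsf B}(x)|$ over $x\in X$ and over datasets of at most $n$ points with inputs in $X$.

Under each method $f(x)$ is log-concave with variance at most $\kappa^2$ (see Section A). Thus $1-\pi^{\mathsf A}(x)\ge\sigma(-\mu^{\mathsf A}(x))/e$. By Chebyshev's inequality, $\pi^{\mathsf B}(x)>1/2$ whenever $\mu^{\mathsf B}(x)\ge C$. For compact $T\subseteq X$ we obtain
$$\pi^{\mathsf A}_{\min}(T)\ge1-e^{-1}\sigma\big(-\Delta_n(\mathsf A,\mathsf B)-C\big)\quad\Longrightarrow\quad\pi^{\mathsf B}_{\min}(T)>\tfrac12.\tag{1}$$

## 4 PRESCRIBING THREE CLASSIFIERS WITH ONE DATASET

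In this section the likelihood is probit. All proofs are in the Supplementary Material.

**Outline of Approach.** Many observations at one input fix the latent value there up to a small noise. If the labels are very unbalanced, the noise is skewed, and the three methods assign it different means.

We place $2m$ such inputs close together on a line and lift one of them slightly off it. Together they reveal a derivative of $f$ across the line, whereas any $2m-1$ of them essentially reveal only derivatives along it. The mechanism resembles polynomial secret sharing (Shamir, 1979). In the derivative across the line, the $2m$ biases add up while the noise averages out. Each method therefore becomes certain of a different value. Enough such derivatives determine $f$ on $T$ to any accuracy.

**Pins.** A *pin* at $z$ with centre $t$ and scale $\rho\ne0$ consists of $a\ge1$ copies of $(z,+1)$ and $b\ge1$ copies of $(z,-1)$. We require that $\Phi(t)=a/(a+b)$ and that
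$$U(u)=-a\log\Phi(t+\rho u)-b\log\Phi(-t-\rho u)$$
satisfies $U''\ge1/3$ on $[-1,1]$. Note that $U'(0)=0$. Multiplying $(a,b)$ by a large integer gives a pin of any scale, at any centre with $\Phi(t)$ rational.

A *skewed pin of type* $j\in\{1,2\}$ has $\min(a,b)=j$ and $\rho=1/t$. We show in Section B.1 that the condition on $U''$ then holds for large $|t|$, and that the three methods assign to $u$ the following limiting means. Here $\gamma_E$ is Euler's constant.

| $j$ | $\beta_j^{\rm LA}$ | $\beta_j^{\rm EP}$ | $\beta_j^{\rm Ex}$ |
|---|---|---|---|
| 1 | $0$ | $1/2$ | $\gamma_E=0.5772\ldots$ |
| 2 | $0$ | $1/4$ | $\gamma_E+\log2-1=0.2703\ldots$ |

The two rows are linearly independent. The next proposition shows that the biases of different pins add up, however many pins there are.

**Proposition 1.** *For all $L,\epsilon>0$ there is $\delta>0$ with the following property. Consider a dataset made of pins at distinct points $z\in Z$, with centres $t_z$ and scales $\rho_z$. Suppose that each $z$ in a subset $Z_1$ carries a skewed pin of type $j(z)$ with $|t_z|\ge1/\delta$. Define $w,\phi_z\in H_Z$ by $w(z)=t_z$ and $\phi_z(z')=\rho_z\mathbf 1\{z=z'\}$ on $Z$. Put $\omega_z=\|\phi_z\|+|\langle w,\phi_z\rangle|$, and assume*
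$$\sum_{z\in Z}\omega_z\le L,\qquad\max_{z\in Z}\omega_z\le\delta,\qquad\sum_{z\notin Z_1}\omega_z\le\delta.$$
*Then, for each method $\mathsf A$, the posterior covariance on $H_Z$ has trace at most $\epsilon$, and*
$$\Big\|\mu^{\mathsf A}-w-\sum_{z\in Z_1}\beta^{\mathsf A}_{j(z)}\phi_z\Big\|\le\epsilon.$$
*Moreover, $|\mu^{\mathsf A}(z)-t_z|$ and $\Sigma^{\mathsf A}(z)^{1/2}$ are at most $180|\rho_z|$ for all $z\in Z$.*

**The Construction.** Let $5T$ denote the box $T$ dilated by a factor of five about its centre.

**Theorem 1.** *Let $d\ge2$, let $T$ be a compact box, let $g^{\rm Ex},g^{\rm EP},g^{\rm LA}:T\to\mathbb R$ be continuous, and let $\epsilon>0$. There is a dataset with inputs in $5T\setminus T$ such that, for all three methods $\mathsf A$ and all $x\in T$,*
$$|\mu^{\mathsf A}(x)-g^{\mathsf A}(x)|\le\epsilon,\qquad\Sigma^{\mathsf A}(x)\le\epsilon.$$
*At every training input, the three means differ by at most $\epsilon$ and the three variances are at most $\epsilon$.*

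Since $|\pi^{\mathsf A}-\Phi(g^{\mathsf A})|\le\epsilon+\sqrt\epsilon$, the three classification ranges can approximate any three closed subintervals of $[0,1]$. For example, Laplace and EP can both certify $\pi_{\min}(T)\ge0.999$ while the exact probability is below $0.001$ everywhere in $T$. The absolute errors of the marginal means and variances on the training set would not reveal this.

Nor does accuracy imply robustness. Take $g^{\rm Ex}\equiv0.1$ and $g^{\rm LA}\equiv3$, and let $g^{\rm EP}$ have range $[-0.1,0.1]$. Then EP is the more accurate approximation at every point of $T$, yet it is the only one of the three classifiers that is unsafe.

## 5 BOUNDS ON THE TRANSFER GAP

We now ask how large a dataset must be to produce a given disagreement. For large $n$, put
$$\Gamma(n)=\Big(\frac{\log\log n}{\log\log\log n}\Big)^{d/2}.$$

**Upper Bound.** Let $D(\eta)$ be the least dimension of a subspace of $H$ that lies within distance $\eta$ of every $k_x$, $x\in X$. Discarding the basis functions of degree at least $p$ leaves a squared error of at most $\kappa^2|x|^{2p}/p!$. Hence, for small $\eta$,
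$$D(\eta)\le C\big(\log(1/\eta)/\log\log(1/\eta)\big)^d.\tag{2}$$

Directions that the data determine very precisely are nearly Gaussian and contribute little error. As a result, the resolution that matters for the probit likelihood is a power of $1/\log n$, although $n$ observations can resolve much finer detail.

**Proposition 2.** *Let $M=1$ for the logistic likelihood and $M=\log n$ for the probit likelihood. For every dataset of $n\ge3$ points in $X$, and for $\mathsf A\in\{{\rm Ex},{\rm EP}\}$,*
$$\|\mu^{\mathsf A}-\mu^{\rm LA}\|^2\le C\int_0^1\big(1+D(cv/M^2)\big)\,dv.$$

**Lower Bound.** Many positive labels act as a steep one-sided constraint on $f$. The exact posterior clears a grid of such constraints by moving a bounded distance. EP instead shrinks its variance at each of the $N$ grid points, and its fixed-point equations then force its mean to move by order $\sqrt N$.

**Proposition 3.** *Let the likelihood be probit, let $d\ge1$, and let $x^*$ be the centre of $X$. For all large $n$ there is a dataset of at most $n$ points in $X$ with*
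$$\mu^{\rm EP}(x^*)\ge c\,\Gamma(n),\qquad\mu^{\rm Ex}(x^*)\le-c\,\Gamma(n),\qquad\mu^{\rm LA}(x^*)\le-c\,\Gamma(n).$$

The two propositions match.

**Theorem 2.** *For the probit likelihood and every $d\ge1$, all transfer gaps are $O(\Gamma(n))$, and*
$$\Delta_n({\rm EP},{\rm Ex})=\Theta(\Gamma(n)),\qquad\Delta_n({\rm EP},{\rm LA})=\Theta(\Gamma(n)).$$
*For large $n$, the implication*
$$\pi^{\rm EP}_{\min}(T)\ge1-e^{-K\Gamma(n)^2}\quad\Longrightarrow\quad\pi^{\rm Ex}_{\min}(T)>\tfrac12$$
*holds for all compact $T\subseteq X$ and all datasets of at most $n$ points in $X$ if the constant $K$ is large enough. It fails if $K>0$ is small enough.*

**Bounded Gaps.** Theorem 1 extends neither to the logistic likelihood nor to dimension one.

**Theorem 3.** *(i) For the logistic likelihood, all transfer gaps are bounded independently of $n$. (ii) For $d=1$ and either likelihood, $\Delta_n({\rm LA},{\rm Ex})$ is bounded independently of $n$.*

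The three theorems settle in every case whether the gap is bounded.

| Model | EP vs. exact | EP vs. Laplace | Laplace vs. exact |
|---|---|---|---|
| Logistic, $d\ge1$ | $O(1)$ | $O(1)$ | $O(1)$ |
| Probit, $d=1$ | $\Theta(\Gamma(n))$ | $\Theta(\Gamma(n))$ | $O(1)$ |
| Probit, $d\ge2$ | $\Theta(\Gamma(n))$ | $\Theta(\Gamma(n))$ | unbounded, $O(\Gamma(n))$ |

## 6 CONCLUSION

For probit GPC in two or more dimensions, no fixed confidence level turns a guarantee for one inference method into a guarantee for another. A slowly increasing level does, and we found its order for EP. The counterexamples are extremely large, and they have to be: a large gap $g$ requires $\log\log n\ge cg^{2/d}\log g$. Our results concern worst-case data with fixed hyper-parameters, and the constants depend on the dimension. The growth rate of $\Delta_n({\rm LA},{\rm Ex})$ for the probit likelihood with $d\ge2$ remains open.

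## References

- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- A. Blaas, A. Patanè, L. Laurenti, L. Cardelli, M. Kwiatkowska, S. Roberts. Adversarial robustness guarantees for classification with Gaussian processes. *AISTATS*, 2020. arXiv:1905.11876.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Cunningham, P. Hennig, S. Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.
- G. Dehaene, S. Barthelmé. Bounding errors of expectation-propagation. *NeurIPS*, 2015.
- M. Kuss, C. Rasmussen. Assessing approximate inference for binary Gaussian process classification. *JMLR*, 2005.
- G. Lorentz. Approximation by incomplete polynomials. In *Padé and Rational Approximation*, 1977.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
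- T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.
- M. Opper, U. Paquet, O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR*, 2013.
- A. Patanè, A. Blaas, L. Laurenti, L. Cardelli, S. Roberts, M. Kwiatkowska. Adversarial robustness guarantees for Gaussian processes. *JMLR*, 2022.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- M. Smith, K. Grosse, M. Backes, M. Álvarez. Adversarial vulnerability bounds for Gaussian process classification. arXiv:1909.08864, 2019.
- V. Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038, 2022.
- I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

---

# Supplementary Material

Section A collects identities common to the three methods. Section B proves the results of Section 4, and Section C those of Section 5. Since the kernel is stationary, we translate the inputs whenever convenient.

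## A PRELIMINARIES

We use three standard facts.

**(F1)** (Lovász and Vempala, 2007, Section 5.) Let $\xi$ be a real log-concave variable with mean $m$ and standard deviation $s$. Then $\mathbb P(\xi\ge m)\ge1/e$, its density is at most $1/s$, and $\mathbb P(|\xi-m|>xs)\le e^{1-x}$. In particular, $\mathbb P(\pm(\xi-m)\ge s/5)\ge1/6$ for each sign.

**(F2)** (Brascamp and Lieb, 1976.) Marginals of log-concave densities are log-concave. A potential with Hessian $\succeq I$ gives covariance $\preceq I$. Applying this to exponential tilts gives $\mathbb Ee^{\langle v,f-\mathbb Ef\rangle}\le e^{\|v\|^2/2}$.

**(F3)** The inverse Mills ratio $r=\Phi'/\Phi$ satisfies $-r'(x)=r(x)(x+r(x))\in(0,1)$ and $r(x)\le1+|x|$. As $x\to\infty$, $r(-x)=x+1/x+O(x^{-3})$.

Fix a method with mean $\mu$, and write $\hat\mu=\mu^{\rm LA}$. Let $\xi_i$ be $f(x_i)$ under the posterior for Ex, and under the $i$-th tilted distribution for EP. For LA, let it be the constant $\hat\mu_i=\hat\mu(x_i)$. It has mean $\mu_i=\mu(x_i)$, and we call its standard deviation $s_i$. Put
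$$\lambda_i=\operatorname{Cov}(\xi_i,V_i'(\xi_i))\ge0,\qquad\chi_i=-(\mu_i-\hat\mu_i)\big(\mathbb EV_i'(\xi_i)-V_i'(\hat\mu_i)\big).$$

**Lemma 1.**

*(a) $\mu=-\sum_i\mathbb EV_i'(\xi_i)\,k_{x_i}$.*

*(b) For EP, $\lambda_i=\tau_is_i^2$ and the cavity variances of $f(x_i)$ are at most $\kappa^2$. Identical observations have identical tilted and cavity marginals.*

*(c) $\sum_{i:x_i=z}\lambda_i\le1$ for each $z\in Z$.*

*(d) $\|\mu-\hat\mu\|^2=\sum_i\chi_i$ and $\chi_i\le\lambda_i$. In particular, $\|\mu-\hat\mu\|^2\le|Z|$.*

*Proof.* If $\xi$ has potential $R$, integration by parts gives $\mathbb ER'(\xi)=0$ and $\operatorname{Cov}(\xi,R'(\xi))=1$. For EP, the potential of $\xi_i$ is
$$(t-\mu_i)^2/(2s_i^2)-\tau_it^2/2+\nu_it+V_i(t).$$
Hence $\mathbb EV_i'(\xi_i)=\tau_i\mu_i-\nu_i$ and $\lambda_i=\tau_is_i^2$. The first identity turns the equation for the Gaussian mean into (a). For Ex and LA, (a) reads $\mathbb E\nabla\Psi=0$ and $\nabla\Psi(\hat\mu)=0$.

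The second identity gives $\tau_i\ge0$, which bounds the cavity variances. Identical observations have tilted marginals in the same exponential family, with sufficient statistics $(t,t^2)$. Their moments agree, so they coincide. This proves (b).

For (c), the precision of $f(z)$ under EP is at least $\sum_{x_i=z}\tau_i$. Under Ex, the potential of $f(z)$ is $\sum_{x_i=z}V_i$ plus a convex function, by (F2). The derivative of that function has non-negative covariance with $f(z)$.

The equality in (d) follows from (a). Finally, $\lambda_i-\chi_i=\mathbb E[(\xi_i-\hat\mu_i)(V_i'(\xi_i)-V_i'(\hat\mu_i))]\ge0$ by convexity. ∎

**Lemma 2.** *For the probit likelihood, EP has a fixed point.*

*Proof.* Given $v\in[0,\kappa^2]^n$, let $\psi_i(m)=\log\Phi(y_im/\sqrt{1+v_i})$. A cavity marginal $\mathcal N(m,v_i)$ has tilted mean and variance
$$m+v_i\psi_i'(m),\qquad v_i+v_i^2\psi_i''(m).\tag{3}$$
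By (F3), the first expression is an increasing diffeomorphism of $m$. Let $\alpha_i$ be $\psi_i'(m)$, viewed as a function of the tilted mean. It is decreasing.

The equation $\mu=\sum_i\alpha_i(\mu(x_i))k_{x_i}$ is the optimality condition of a strongly convex function. It therefore has a unique solution, which is continuous in $v$. At this solution set $\tau_i=-\alpha_i'=-\psi_i''/(1+v_i\psi_i'')>0$ and $\nu_i=\alpha_i+\tau_i\mu(x_i)$.

The resulting cavity variances define a continuous self-map of $[0,\kappa^2]^n$, which has a fixed point by Brouwer's theorem. There the cavity mean is $\mu(x_i)-v_i\alpha_i$, and the moments (3) equal $\mu(x_i)$ and $(1/v_i+\tau_i)^{-1}$, as required. ∎

## B PROOFS FOR THE CONSTRUCTION

### B.1 Proof of Proposition 1

**Shape of a skewed pin.** What follows is the classical extreme-value limit for normal samples. By symmetry take $t>0$ and $b=j$, so that $a=j\Phi(t)/\Phi(-t)$ and $a\Phi'(t)/t\to j$ as $t\to\infty$. Split $U=U_++U_-$ by label. By (F3), locally uniformly in $u$,
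$$U_+'(u)=-\tfrac at\,r(t+\tfrac ut)\to-je^{-u},\qquad U_-'(u)=\tfrac jt\,r(-t-\tfrac ut)\to j,\qquad U''(u)\to je^{-u}.\tag{4}$$
Since $1/e>1/3$, the condition on $U''$ holds for large $t$.

We also have $|U_\pm'(u)|\le Ce^{|u|}$. For $U_-$ this is immediate from (F3). For $U_+$, use $r\le2\Phi'$ when $u\ge-t^2$. When $u<-t^2$, use $a/t\le Ce^{t^2/2}\le Ce^{|u|/2}$ and $r(t+u/t)\le1+|u|$.

**Coordinates.** Fix $L$ and consider any sequence of admissible datasets with $\delta\to0$. Write $f=w+\sum_zu_z\phi_z$, so that $\Psi=\frac12\|f\|^2+\sum_zU_z(u_z)$. In this proof we regard each $V_i$ as a function of the corresponding $u_z$, which changes neither $\lambda_i$ nor $\chi_i$.

Let $m_z$ and $s_z$ be the mean and standard deviation of $u_z$. Let $\mathbb E_i$ denote expectation under the law that defines $\xi_i$. By Lemma 1(a),
$$G_z:=\sum_{x_i=z}\mathbb E_iV_i'(u_z)=-\langle\mu,\phi_z\rangle.$$

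**Laplace.** On the cube $\max_z|u_z|\le1$, each partial derivative of $\frac12\|f\|^2$ is at most $\delta(1+L)$ in absolute value. The minimiser of $\Psi$ on the cube therefore has $|\hat m_z|\le3\delta(1+L)$. It is interior, so it is the global minimiser. Also $|\hat G_z|\le\delta(1+L)$.

**A priori bounds for Ex and EP.** We claim that
$$|G_z|\le1/36\quad\Longrightarrow\quad p:=|m_z|+s_z/5\le36.\tag{5}$$
By Lemma 1(c) and $U_z'(0)=0$,
$$\sum_{x_i=z}\mathbb E_i\big[u_z(V_i'(u_z)-V_i'(0))\big]=\sum_{x_i=z}\lambda_i+m_zG_z\le1+p/36.$$
Each integrand is non-negative and increases away from zero. By (F1), for one sign we have $\pm u_z\ge p$ with probability at least $1/6$ under each of these laws. If $p\ge1$, the left side is thus at least $p|U_z'(\pm p)|/6\ge p/18$. This proves (5).

Let $h=\mu-\hat\mu$. By Lemma 1,
$$\|h\|^2=-\sum_z(m_z-\hat m_z)(G_z-\hat G_z),$$
and each term, taken with its minus sign, is at most $1$. It is also at most $72|G_z-\hat G_z|$. This is clear if $|G_z-\hat G_z|\ge1/72$, and otherwise follows from (5).

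Since $G_z-\hat G_z=-\langle h,\phi_z\rangle$, we get $\|h\|\le72L$. Hence $\max_z|G_z|\to0$, and the conclusion of (5) holds for every $z$.

**Exact inference.** Take distinct $z,z'\in Z_1$. The pair $(u_z,u_{z'})$ has potential $U_z+U_{z'}+R$, where $R$ is convex by (F2). Differentiating under the integral shows that $\nabla^2R$ is the Gram matrix of $\phi_z,\phi_{z'}$ minus a covariance matrix. Thus $0\preceq\nabla^2R\preceq2\delta^2I$.

Moreover $\mathbb E\nabla R=-(G_z,G_{z'})\to0$, and the second moments of the pair are bounded. Hence $R-R(0)\to0$ locally uniformly. By (4), the potential converges to a sum of two functions of the form $j(u+e^{-u})$. Convexity gives a uniform lower bound with linear growth, so all moments converge. The same argument applies to a single coordinate.

In the limit the two coordinates are independent, and $je^{-u}$ has the Gamma distribution of shape $j$. This gives $\mathbb Eu=\beta_j^{\rm Ex}$. As the points were arbitrary along the sequence, $m_z-\beta^{\rm Ex}_{j(z)}\to0$ and $\operatorname{Cov}(u_z,u_{z'})\to0$ uniformly on $Z_1$. The trace of the covariance is therefore
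$$\sum_{z,z'\in Z}\operatorname{Cov}(u_z,u_{z'})\langle\phi_z,\phi_{z'}\rangle\le o(1)L^2+C\delta L\to0.$$

**EP.** Take $z\in Z_1$ of type $j$. Each observation at $z$ has $0\le V_i''\le t_z^{-2}$ in the coordinate $u_z$. Its site precision $\lambda_i/s_z^2$ obeys the same bound. Under each tilted distribution, $(u_z-m_z)/s_z$ thus has mean zero and a potential whose second derivative tends uniformly to $1$. It converges to a standard normal variable $\zeta$, with uniformly Gaussian tails.

Let $T_z$ be the sum of the site precisions at $z$. The precision $s_z^{-2}$ lies between $T_z$ and $T_z+\|\phi_z\|^2$, so $\sum_{x_i=z}\lambda_i=T_zs_z^2\to1$.

Pass to a subsequence on which $(m_z,s_z)\to(m,s)$. By Lemma 1(b) there are only two tilted marginals at $z$, one for each label. Hence (4) and the bound on $|U_\pm'|$ let us take limits in $G_z\to0$ and $\sum_{x_i=z}\lambda_i\to1$:
$$\mathbb E\big[j(1-e^{-m-s\zeta})\big]=0,\qquad\mathbb E\big[s\zeta\,j(1-e^{-m-s\zeta})\big]=1.$$
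These equations give $m=s^2/2$ and $js^2=1$. So $m=1/(2j)=\beta_j^{\rm EP}$.

**Conclusion.** For LA and EP, the precision matrix of $u$ dominates a diagonal matrix. Its entries are at least $1/3$ for LA and at least $s_z^{-2}-\delta^2\ge c$ for EP. The covariance on $H_Z$ then has trace at most $C\sum_z\|\phi_z\|^2\le C\delta L$.

For every method, the error in the mean is at most $L\max_{Z_1}|m_z-\beta^{\mathsf A}_{j(z)}|+36\delta\to0$. The last assertion follows from (5) and the bounds for LA. ∎

### B.2 Proof of Theorem 1

We may assume $\epsilon\le1$, and it suffices to obtain errors of order $\epsilon$ with constants that depend only on $\kappa$. Write $x=(x',x_d)$ and translate so that $T=T'\times[4\gamma,6\gamma]$. Fix a non-empty open set $O\subset5T'\setminus T'$. All inputs will lie in $O\times(0,\gamma)\subset5T\setminus T$.

**Step 1: hyperplanes.** For distinct heights $\eta_0,\dots,\eta_N\in(0,\gamma)$, let $\Pi_l=\{x_d=\eta_l\}$. Let $\partial_dk_z\in H$ represent the functional $f\mapsto\partial_df(z)$. Let $E$ be the closed span of
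$$\{k_z:z\in\Pi_0\cup\dots\cup\Pi_N\}\ \cup\ \{\partial_dk_z:z\in\Pi_1\cup\dots\cup\Pi_N\}.$$
We claim that $N$ and the heights can be chosen so that:

- every $k_x$ with $x\in T$ is within $\epsilon$ of $E$;
- there are $v^{\mathsf A}\in E$ that vanish on all the hyperplanes and satisfy $|v^{\mathsf A}-g^{\mathsf A}|\le\epsilon$ on $T$.

Factor $H=H'\otimes H_1$ according to $(x',x_d)$. Then $E=H'\otimes F$, where $F$ is spanned by $2N+1$ one-dimensional kernel sections and their derivatives. The elements of $E$ that vanish on the hyperplanes form $H'\otimes(F\ominus F_0)$, where $F_0$ is spanned by the $N+1$ sections.

Let the heights tend to zero and take divided differences. Then $F$ and $F_0$ converge to $e^{-x_d^2/2}$ times the polynomials of degree at most $2N$ and $N$, respectively. This proves the first claim for large $N$. By orthogonality of the basis,
$$F\ominus F_0\to e^{-x_d^2/2}\operatorname{span}\{x_d^{N+1},\dots,x_d^{2N}\}.$$

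By the Weierstrass theorem, it remains to approximate each fixed power $x_d^j$ on $[4\gamma,6\gamma]$ from the span of $x_d^{N+1},\dots,x_d^{2N}$. This is approximation by incomplete polynomials (Lorentz, 1977), and it can be done explicitly. Let
$$B(x)=b_N\int_0^xs^N(1-s)^{N-j-1}ds,\qquad b_N=\frac{(2N-j)!}{N!\,(N-j-1)!}\le2N4^N.$$
Then $B(1)=1$. On $[4/5,6/5]$ we have $|s(1-s)|\le6/25<1/4$, so $B\to1$ uniformly there. The polynomial $x_d^jB(x_d/(5\gamma))$ lies in the required span, and the second claim follows.

**Step 2: anchors.** Functions in $H$ are analytic. The generators of $E$ may therefore be restricted to dense subsets of the sets $O\times\{\eta_l\}$. By compactness of $\{k_x:x\in T\}$, there are finite sets
$$Z_0\subset O\times\{\eta_0\},\qquad Q\subset O\times\{\eta_1,\dots,\eta_N\}$$
such that each $v^{\mathsf A}$ and each $k_x$, $x\in T$, is within $2\epsilon$ of
$$\operatorname{span}\{k_z,\ k_q,\ \partial_dk_q:\ z\in Z_0,\ q\in Q\}.$$
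We choose $Q$ so that its points have distinct first coordinates.

For $q\in Q$, choose $\psi_q\in H$ that vanishes on all the hyperplanes and has $\partial_d\psi_q(q')=\mathbf 1\{q=q'\}$ on $Q$. A polynomial times $e^{-|x|^2/2}$ will do.

Put $a_q^{\mathsf A}=\partial_d(v^{\mathsf A}-v^{\rm LA})(q)$. The rows of the table in Section 4 are independent, so we can solve
$$\theta_{q,1}\beta_1^{\mathsf A}+\theta_{q,2}\beta_2^{\mathsf A}=a_q^{\mathsf A}$$
for all three methods at once. (For LA both sides vanish.) After a small perturbation, all $\theta_{q,j}$ are non-zero and
$$\Big\|\sum_q\big(\theta_{q,1}\beta_1^{\mathsf A}+\theta_{q,2}\beta_2^{\mathsf A}-a_q^{\mathsf A}\big)\psi_q\Big\|\le\epsilon.\tag{6}$$

Set
$$L_0=(2+\|v^{\rm LA}\|)\Big(1+\max_{q,j}|\theta_{q,j}|\,\|\psi_q\|\Big),\qquad L=2|Q|L_0+1.$$
Take $\delta\le1$ from Proposition 1 for these $L$ and $\epsilon$. Fix an integer $m\ge L_0/\delta$ and let $p=2m-1$.

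**Step 3: clusters.** For small $h>0$, put $\ell=h^{p-1/2}$. Let $Z_1$ consist of the points
$$z_{q,0}=q+\ell e_d,\qquad z_{q,i}=q+ih\,e_1\quad(1\le i\le p),\qquad q\in Q.$$
They have distinct first coordinates. In this step all limits are as $h\to0$.

For $0\le l<p$, let $\mathcal D_{q,l}f$ be $h^{-l}$ times the $l$-th difference of $f$ on $z_{q,1},\dots,z_{q,l+1}$. Let
$$\mathcal N_qf=\ell^{-1}\sum_{i=0}^p(-1)^i\binom pif(z_{q,i}).$$
The map $x\mapsto k_x$ is smooth and $h^p/\ell\to0$. So, in norm as functionals on $H$, $\mathcal D_{q,l}$ converges to $f\mapsto\partial_1^lf(q)$ and $\mathcal N_q$ converges to $f\mapsto\partial_df(q)$.

Extend $(\psi_q)$ to a system dual to all these limiting functionals, using functions that vanish on $\Pi_0$. Call its span $Y$. For small $h$, the basis of $Y$ dual to $(\mathcal D_{q,l},\mathcal N_q)$ exists and converges to this system. The element of $Y$ that equals $1$ at $z_{q,i}$ and $0$ elsewhere on $Z_1$ is therefore
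$$\ell^{-1}(-1)^i\binom pi\big(\psi_q+o(1)\big)+O(h^{-(p-1)}).$$
Note that $\ell h^{-(p-1)}\to0$. Rescaling, we obtain for each $z=z_{q,i}$ a function $\tilde\psi_z$ that vanishes on $\Pi_0$ and on $Z_1\setminus\{z\}$, with
$$\tilde\psi_z\to\psi_q\text{ in }H,\qquad\tilde\psi_z(z)=(-1)^i\ell\Big/\binom pi.$$

At $z=z_{q,i}$, place a skewed pin of type $j=1$ if $i<m$ and of type $j=2$ otherwise. Choose its centre so that
$$1/t_z=(1+o(1))\,\theta_{q,j}\,\tilde\psi_z(z)/m.$$
This is possible because the available centres $\pm\Phi^{-1}(a/(a+j))$ are unbounded and have consecutive ratios tending to one.

Now let $Z=Z_1\cup Z_0'$, where $Z_0'$ is any finite set with $Z_0\subseteq Z_0'\subset\Pi_0$. The following estimates are uniform in $Z_0'$. An element of $H_Z$ is determined by its values on $Z$, and $P_Z$ preserves these values. Hence
$$\phi_z=\frac{P_Z\tilde\psi_z}{t_z\tilde\psi_z(z)}=\frac{\theta_{q,j}}mP_Z\psi_q+o(1)\qquad(z\in Z_1).\tag{7}$$

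The function $v^{\mathsf A}-v^{\rm LA}-\sum_qa_q^{\mathsf A}\psi_q$ vanishes on the hyperplanes and is $O(\ell^2)$ at the lifted points $z_{q,0}$. Its projection onto $H_Z$ is thus $\sum_qO(\ell)P_Z\tilde\psi_{z_{q,0}}=o(1)$. Also, $H_Z$ contains elements that converge to $k_q$ and to $\partial_dk_q$.

Using (6), (7) and Step 2, we can now fix $h$ so small that $|t_z|\ge\max(1/\delta,1/\epsilon)$ on $Z_1$ and
$$(2+\|v^{\rm LA}\|)\,\|\phi_z\|\le L_0/m\qquad(z\in Z_1),\tag{8}$$
$$\Big\|P_Zv^{\rm LA}+\sum_{z\in Z_1}\beta^{\mathsf A}_{j(z)}\phi_z-v^{\mathsf A}\Big\|\le5\epsilon,\qquad\|(I-P_Z)k_x\|\le3\epsilon\quad(x\in T).\tag{9}$$

**Step 4: absorbing the large centres.** The span of $\{k_z:z\in O\times\{\eta_0\}\}$ consists of functions $u(x')e^{-(x_d-\eta_0)^2/2}$. Here $u$ ranges over a dense subspace of $H'$, which is dense in the continuous functions on any compact set. The points of $Z_1$ project to distinct points outside $T'$. So this span contains a function $w_0$ with
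$$|w_0|\le\epsilon\text{ on }T,\qquad w_0(z)=t_z-v^{\rm LA}(z)\text{ on }Z_1.$$
To obtain exact interpolation, first approximate, and then correct the finitely many small errors with fixed interpolants from the span.

Let $Z_0'$ consist of $Z_0$ and the points used by $w_0$. Put $w=w_0+P_Zv^{\rm LA}+w_1$. Here $w_1\in H_Z$ vanishes on $Z_1$, has norm at most $\epsilon$, and is chosen to make $\Phi(w(z))$ rational on $Z_0'$.

For $z\in Z_1$ we have $w(z)=t_z$. We also have $\langle w_0,\phi_z\rangle=0$, because $\phi_z$ vanishes on $Z_0'$. So (8) gives $\omega_z\le L_0/m\le\delta$ on $Z_1$, and $\sum_{Z_1}\omega_z\le2|Q|L_0$.

Finally, place a pin with centre $w(z)$ at each $z\in Z_0'$. Take the scales at most $\epsilon$, and so small that $\sum_{Z_0'}\omega_z\le\delta$.

Proposition 1 now applies. With (9), it gives $\|\mu^{\mathsf A}-w_0-v^{\mathsf A}\|\le7\epsilon$. On $T$ we conclude that
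$$|\mu^{\mathsf A}-g^{\mathsf A}|\le(7\kappa+2)\epsilon,\qquad\Sigma^{\mathsf A}\le\kappa^2\epsilon+9\epsilon^2.$$
The claim about the training inputs follows from $|\rho_z|\le\epsilon$. ∎

## C PROOFS FOR THE TRANSFER GAP

### C.1 Proof of Proposition 2

Let $\omega=1/(2\kappa^2n)$ and $W_i(t)=V_i(t)+\omega t^2/2$. For the logistic likelihood, $|V_i'''|\le V_i''$. For the probit likelihood, (F3) gives $|V_i'''(t)|\le C(1+(y_it)_+)V_i''(t)$, and also $|V_i'''(t)|\le C/n$ when $y_it\ge\log n$. After multiplying $M$ by a constant in the probit case, we therefore have
$$|W_i'''|\le MW_i''.\tag{10}$$

In this proof, define $\lambda_i$ and $\chi_i$ with $W_i$ in place of $V_i$. Let $h=\mu-\hat\mu$ and $h_i=h(x_i)$. The change adds $\omega s_i^2$ to $\lambda_i$ and subtracts $\omega h_i^2$ from $\chi_i$. Since $s_i\le\kappa$ and $|h_i|\le\kappa\|h\|$,
$$\|h\|^2\le2\sum_i\chi_i,\qquad\chi_i\le\lambda_i,\qquad\sum_i\omega s_i^2\le\tfrac12.$$
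Put $\delta_i=\xi_i-\mu_i$, $g_i=W_i'(\xi_i)-W_i'(\mu_i)$ and $w_i=W_i''(\mu_i)$. Then $\lambda_i=\mathbb E\delta_ig_i$.

**Observations with small variance.** By (10), $|g_i-w_i\delta_i|\le Mw_i\delta_i^2e^{M|\delta_i|}$. If $Ms_i\le1/4$, then (F1) gives
$$\|g_i-w_i\delta_i\|_{L^2}\le CMw_is_i^2,\qquad w_is_i^2\le C\lambda_i.\tag{11}$$
The second bound comes from the event $\delta_i\ge s_i/5$. For the logistic likelihood, (11) holds for all $i$, because $s_i\le\kappa$ and $\mathbb Ee^{4|\delta_i|}\le C$ by (F2).

Again by (10),
$$\chi_i\le|h_i|\Big(|\mathbb Eg_i|-w_i\frac{1-e^{-M|h_i|}}M\Big).$$
Suppose that $Ms_i$ is below a small constant and $\chi_i>0$. Then (11) forces $|h_i|\le CMs_i^2$, and so $\chi_i\le CM^2s_i^2\lambda_i$. Together with $\chi_i\le\lambda_i$, this gives
$$\|h\|^2\le C\sum_i\lambda_i\min(1,Ms_i).\tag{12}$$

**Observations with large variance.** We claim that, for $0<s\le1/(4M)$,
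$$\sum_{s_i>s}\lambda_i\le2D(cs/M)+1+CM\sum_{s_i\le s}\lambda_is_i.\tag{13}$$

Let $\eta=cs/M$. Projecting an optimal subspace onto $H_Z$ gives $S\subseteq H_Z$ of dimension at most $D(\eta)$, within distance $\eta$ of every $k_{x_i}$.

Draw $f\in H_Z$ from the exact posterior or from the EP Gaussian. Let $u$ be the best linear predictor of $f-\mu$ from $P_S(f-\mu)$, and let $e=f-\mu-u$. Write $u_i,e_i$ for their values at $x_i$. The vectors $u$ and $e$ are centred and uncorrelated. By (F2), $e_i$ is log-concave and
$$\operatorname{Var}e_i\le\operatorname{Var}\langle f,(I-P_S)k_{x_i}\rangle\le\eta^2.$$

The linear map $f-\mu\mapsto u$ is idempotent, with trace $\dim S$. By integration by parts, the expected inner product of $u$ with the gradient of the potential equals $\dim S$. The prior contributes $\mathbb E\langle u,f\rangle=\mathbb E\|u\|^2\ge0$.

For EP this gives $\sum_i\tau_i\operatorname{Var}u_i\le D(\eta)$. Since $\operatorname{Var}u_i\ge s_i^2-\eta^2$, Lemma 1(b) gives (13).

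For Ex it gives
$$\sum_i\mathbb Eu_ig_i\le D(\eta)+\tfrac12.$$
If $s_i\le s$, then (11) gives $\mathbb Eu_ig_i\ge w_i\operatorname{Var}u_i-CMs_i\lambda_i\ge-CMs_i\lambda_i$. If $s_i>s$, then $\mathbb Eu_ig_i=\lambda_i-\mathbb Ee_ig_i$. So (13) follows, for small enough $c$, once we show
$$\mathbb E|e_ig_i|\le CM\eta\,\lambda_i/s_i.\tag{14}$$

For the logistic likelihood, (11) gives $\|g_i\|_{L^2}\le C\lambda_i/s_i$, and (14) follows from the Cauchy–Schwarz inequality.

For the probit likelihood, let $\bar g=\max_\pm|W_i'(\mu_i\pm s_i/5)-W_i'(\mu_i)|$. By (F1), $\lambda_i\ge s_i\bar g/30$. By monotonicity, $|g_i|\le\bar g+5\delta_ig_i/s_i$. Hence $\mathbb E|g_i|\le35\lambda_i/s_i$. Further, $\omega\le W_i''\le1+\omega$ gives $\|g_i\|_{L^2}\le Cn\lambda_i/s_i$. Finally, (F1) gives
$$\big\|e_i\mathbf 1\{|e_i|>4\eta\log n\}\big\|_{L^2}\le C\eta/n.$$
Splitting the expectation at $|e_i|=4\eta\log n$ proves (14).

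**Summing over scales.** Let $s_0=\theta/M$ with $\theta\le1/4$, and let $J=\sum_i\lambda_i\min(s_i,s_0)$. Integrating (13) over $s\in(0,s_0)$ gives
$$J\le\int_0^{s_0}\big(2D(cs/M)+1\big)\,ds+C\theta J.$$
Fix $\theta$ so that $C\theta\le1/2$. By (12), $\|h\|^2\le CMJ$, and the substitution $s=s_0v$ completes the proof. ∎

### C.2 Proof of Proposition 3

**The dataset.** Translate so that $x^*=0$, and fix $\gamma>0$ with $[-\gamma,\gamma]^d\subseteq X$. Let $z_\pm=\pm\gamma e_1$, and let $k'$ be the prior covariance conditional on $f(z_+)$ and $f(z_-)$. Since $k'(0,0)>0$, there is a compact cube $R\subset(0,\gamma)^d$ such that $k'\ge c$ on $(R\cup\{0\})^2$.

Let $G\subset R$ be the uniform grid of $N=p^d$ points. Let $Z=G\cup\{z_+,z_-\}$, with Gram matrix $K$. All limits are as $p\to\infty$.

The entry $(K^{-1})_{zz}$ is the least squared norm of a function that equals $1$ at $z$ and $0$ elsewhere on $Z$. The set $Z$ lies in a product grid with $p+3$ nodes per coordinate, separated by at least $c/p$. Tensor-product Lagrange polynomials, multiplied by $e^{-|x|^2/2}$, therefore give $\|K^{-1}\|\le e^{Cp\log p}$. Choose $t\le e^{Cp\log p}$ with
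$$N^2(1+\|K^{-1}\|)\le\sqrt t.\tag{15}$$

Let $\beta\in[0,\sqrt N]$ be a parameter. No constant below depends on it. Put $y_{z_-}=-1$ and $y_z=1$ otherwise, and define
$$f^0=t(k_{z_+}-k_{z_-})+\frac1N\sum_{z\in G}k_z-\frac\beta{k(0,z_-)}k_{z_-}=:\sum_{z\in Z}y_z\alpha_z^0k_z.$$
Then $ct\le y_zf^0(z)\le Ct$ on $Z$, and $f^0(0)=-\beta+O(1)$.

The dataset contains $a_z=\lceil\alpha_z^0/r(y_zf^0(z))\rceil$ copies of $(z,y_z)$ for each $z\in Z$. Its size is at most $e^{Ct^2}$.

**Laplace.** Only the rounding contributes to $\nabla\Psi(f^0)$, which has norm at most $e^{-ct^2}$. By strong convexity, $\|\hat\mu-f^0\|\le e^{-ct^2}$. Put $t_z=y_z\hat\mu(z)$ and $\hat\alpha_z=a_zr(t_z)$. Then
$$\hat\mu=\sum_zy_z\hat\alpha_zk_z,\qquad\hat\alpha_z=(1+o(1))\alpha_z^0,\qquad\hat\mu(0)=-\beta+O(1).$$

**Exact inference.** The variable $u=f-\hat\mu$ has potential $\frac12\|u\|^2+\sum_zB_z(u(z))$. Here $B_z\ge0$ is the negative log-likelihood at $z$ minus its tangent at $\hat\mu(z)$. Let $\mathbb P_0$ be the law obtained by deleting the terms with $z\in G$.

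Under $\mathbb P_0$, the component of $u$ in $\operatorname{span}\{k_{z_+},k_{z_-}\}$ has a $1$-strongly convex potential with minimum at zero. By integration by parts, its expected squared norm is at most $2$.

The other component is independent of it and Gaussian. Its values on $G$ are distributed as those of a fixed continuous process on $R$ with covariance $k'$. That process is the sum of $\zeta k'(0,\cdot)/\sqrt{k'(0,0)}$, with $\zeta$ standard normal, and an independent continuous process. Since $k'(0,\cdot)\ge c$ on $R$,
$$\mathbb P_0(0\le u\le C\text{ on }G)\ge c.$$

On this event, $\sum_GB_z(u(z))\le\sum_G\hat\alpha_zu(z)\le C$, because $-\log\Phi$ is decreasing. So the posterior has density at most $C$ with respect to $\mathbb P_0$, and
$$|\mu^{\rm Ex}(0)-\hat\mu(0)|\le C\,\mathbb E_0|u(0)|\le C.$$

**EP.** Let $h=\mu^{\rm EP}-\hat\mu$, so that $\|h\|^2\le N+2$ by Lemma 1(d). Write the common cavity law of $y_zf(z)$ as $\mathcal N(\zeta_z\sqrt{1+v_z},\,v_z)$, where $v_z\le\kappa^2$. By (3) and Lemma 1, $\mu^{\rm EP}=\sum_zy_z\alpha_zk_z$ with
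$$\alpha_z=\frac{a_zr(\zeta_z)}{\sqrt{1+v_z}},\qquad\Lambda_z:=\sum_{x_i=z}\lambda_i=\frac{\alpha_zv_z(\zeta_z+r(\zeta_z))}{\sqrt{1+v_z}}.$$

By (15), $|\alpha_z-\hat\alpha_z|\le\|K^{-1}\|^{1/2}\|h\|\le\sqrt t$. The ratio
$$r(\zeta_z)/r(t_z)=\sqrt{1+v_z}\;\alpha_z/\hat\alpha_z$$
is therefore at most $Ct$ on $G$, and lies in $[c,C]$ at $z_\pm$. Now $r$ is decreasing, $(\log r)'(x)\le-x$ and $t_z\ge ct$. Hence $\zeta_z\ge t_z-o(1)$ on $Z$, and $\zeta_z=t_z+o(1)$ at $z_\pm$.

It follows that $\Lambda_z$ is within constant factors of $\alpha_z\zeta_zv_z$. The formula for the tilted mean gives
$$y_zh(z)=(\zeta_z-t_z)+\zeta_z(\sqrt{1+v_z}-1)+o(1),\tag{16}$$
and consequently
$$\zeta_zv_z\le C(y_zh(z)+1).\tag{17}$$

At $z_\pm$ we have $\Lambda_z\le1$ and $\alpha_z\ge ct$, so $\zeta_zv_z=o(1)$. By (16), $h(z_\pm)=o(1)$. Therefore, uniformly in $x$,
$$h(x)=\sum_{z\in G}(\alpha_z-\hat\alpha_z)k'(x,z)+o(1).$$
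Let $F=\sum_G\alpha_z$. Then $h(0)\ge cF-C$, and $h\le C(F+1)$ on $G$. By (17),
$$\sum_{z\in G}\Lambda_z\le CF(F+1).$$

On the other hand, let $\Sigma_Z$ be the EP covariance matrix on $Z$. By (17), its diagonal entries are at most $v_z\le C\sqrt N/t$. Lemma 1(b) and (15) give
$$\sum_{z\in Z}\Lambda_z=N+2-\operatorname{tr}(K^{-1}\Sigma_Z)=N+2-o(1).$$
Hence $\sum_G\Lambda_z\ge N-1$. It follows that $F\ge c\sqrt N$, and so $h(0)\ge c_1\sqrt N$ for a constant $c_1\in(0,1]$.

Take $\beta=c_1\sqrt N/2$. The EP mean at $0$ is then at least $c\sqrt N$, and the other two means are at most $-c\sqrt N$. The dataset has at most $\exp\exp(Cp\log p)$ points, so we may take $p=\lfloor c\log\log n/\log\log\log n\rfloor$. ∎

### C.3 Proof of Theorem 2

The upper bound follows from Proposition 2, (2) and $|h(x)|\le\kappa\|h\|$. Lemma 1(d) covers datasets with fewer than three points. The lower bound is Proposition 3.

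For large $K$, the implication follows from (1). For the dataset of Proposition 3, we have $\pi^{\rm Ex}(x^*)<1/2$ and
$$\pi^{\rm EP}(x^*)\ge\Phi\big(c\Gamma(n)/\sqrt{1+\kappa^2}\big)>1-e^{-K\Gamma(n)^2}$$
when $K$ is small. By continuity, both strict inequalities hold on a small ball $T$ around $x^*$. ∎

### C.4 Proof of Theorem 3

Part (i) follows from Proposition 2 with $M=1$, since the integral is finite by (2).

For part (ii), let $h=\mu^{\rm Ex}-\hat\mu$ and $b=\|h\|$. Suppose that $|h(x^*)|\ge3\kappa+1$ for some $x^*\in X$. It suffices to show that $b\le C$. Translate so that $x^*=0$ and $X\subseteq[-R,R]$, where $R\ge1$ depends only on the length of $X$. Limits are as $b\to\infty$.

**Conditioning.** Let $D=\lceil b\rceil$, and let $S$ be spanned by $h$ and the first $D$ basis functions. Work on $H_Z+S$, adding independent standard Gaussian coordinates. Then $u=f-\hat\mu$ has mean $h$ and potential
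$$\Psi_0(u)=\tfrac12\|u\|^2+\sum_iB_i(u(x_i)),$$
where each $B_i$ is convex with minimum at zero.

Let $e=(I-P_S)u$ and $m=\mathbb E[u\mid e]$, so that $m=P_Sm+e$. We have $\mathbb Ee=0$ and $\mathbb Em=h$. By (F2), both vectors have covariance $\preceq I$.

For $g\in H$, let $\tilde g(\zeta)=\exp(\zeta^2/2)\,g(\zeta)$, an entire function. The first $D$ coefficients of $e$ vanish, so for large $b$,
$$\mathbb E\max_{|\zeta|\le4R}|\tilde e(\zeta)|\le\kappa\sum_{j\ge D}\frac{(4R)^j}{\sqrt{j!}}\le\frac{2^{-D}}{10}.$$
By the inequalities of Markov and Chebyshev, we can fix a value of $e$ with
$$\max_{|\zeta|\le4R}|\tilde e|\le2^{-D},\qquad|m(0)|\ge1,\qquad\|P_Sm-h\|^2\le9(D+1).$$
In particular, $\|P_Sm\|=(1+o(1))b$, and $|\tilde m|\le Cb$ on the disc $|\zeta|\le4R$.

**Division.** We construct $p\in S$ with $\|p\|=o(1)$ and $|e-p|\le|m|$ on $X$.

By Jensen's formula, $\tilde m$ has $J\le C\log b$ zeros in $|\zeta|\le2R$. Let $q$ be the monic polynomial with these zeros. Its coefficients are real. The quotient $\tilde m/q$ has no zeros in that disc. Its modulus is at most $Cb$, by the maximum principle on $|\zeta|\le4R$, and at least $(2R)^{-J}$ at the origin. Harnack's inequality gives $|\tilde m/q|\ge b^{-C}$ on $|\zeta|\le R$.

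Let $\tilde p$ be the real polynomial of degree less than $J$ that interpolates $\tilde e$ at the zeros of $q$, with multiplicities. If $J=0$, take $\tilde p=0$. By Hermite's remainder formula, for complex $|x|\le R$,
$$|\tilde e(x)-\tilde p(x)|=\Big|\frac{q(x)}{2\pi i}\oint_{|\zeta|=4R}\frac{\tilde e(\zeta)\,d\zeta}{q(\zeta)(\zeta-x)}\Big|\le C2^{-D}|q(x)|.$$
For large $b$ this gives $|e-p|\le|m|$ on $X$.

It also gives $|\tilde p|\le2^{-D}b^C$ on the unit disc. By Cauchy's estimates, $\|p\|\le2^{-D}b^C\sqrt{J!}=o(1)$. Finally, $p\in S$ because $J\le D$.

**Integration by parts.** Let $v=(P_Sm+p)/2\in S$. On $X$ we have
$$v\,(m-v)=\tfrac14\big(m^2-(e-p)^2\big)\ge0.$$
Hence $v(x_i)B_i'((m-v)(x_i))\ge0$ for every $i$.

Given $e$, the vector $u-(m-v)$ lies in $S$ and has mean $v$. Integration by parts along $S$, followed by monotonicity of $\nabla\Psi_0$, gives
$$D+1\ge\mathbb E\big[\langle u-(m-v),\nabla\Psi_0(u)\rangle\mid e\big]\ge\langle v,\nabla\Psi_0(m-v)\rangle\ge\langle v,m-v\rangle.$$
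The last expression equals $\frac14(\|P_Sm\|^2-\|p\|^2)=(\frac14+o(1))b^2$, whereas $D+1\le b+2$. So $b$ is bounded. ∎
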